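# A Sharp Bound on Observation Noise for Sampled Stabilization on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on a compact Riemannian manifold, no state feedback of speed at most $N$, sampled with a small period $\delta$, can globally stabilize a smooth control affine system under observation noise $\kappa\delta$ with $\kappa>N$. Conversely, each $\kappa<N$ is tolerated by a single feedback at all accuracies, provided the system is driftless and globally asymptotically controllable, and its input distribution has constant rank at least two and a nowhere zero section off the target. For these systems, this determines the best constant in the noise condition of Malisoff, Krichman and Sontag exactly for periodic sampling, and to within a factor of two for arbitrary sampling. With one input, the converse can fail by an arbitrarily large factor. We extend the converse to systems with drift, for each fixed accuracy and large $N$.

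## 1. Introduction

We consider control affine systems
$$\dot x=h(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^m, \tag{1}$$
on a connected, complete Riemannian $n$-manifold $\mathcal X$ without boundary, where $h$ and the columns of $G$ are smooth vector fields. The goal is to stabilize a nonempty compact set $\mathcal A\ne\mathcal X$.

If (1) is globally asymptotically controllable (GAC) to $\mathcal A$, it can be stabilized by a possibly discontinuous feedback in the sample and hold sense. This is due to Clarke, Ledyaev, Sontag and Subbotin [3] on $\mathbb R^n$, and to Malisoff, Krichman and Sontag [7] on manifolds. Such feedbacks are sensitive to observation noise. On $\mathbb R^n$, a noise tolerance independent of the sampling period requires a smooth control-Lyapunov function [6]. On compact manifolds there are topological obstructions to robustness as well [9]. Controllers with memory avoid these obstructions [5, 10], but our subject is memoryless feedback.

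On the positive side, one can tolerate noise of size $\kappa$ times the shortest sampling interval, for some $\kappa>0$. See [2, 8, 11] for $\mathbb R^n$ and [7, Theorem 3] for manifolds. In these results, $\kappa$ is chosen after the accuracy and the set of initial states. The noise is treated as a disturbance, to be absorbed by the decay of a Lyapunov function, so the resulting constant is small. For instance, the value in [8, (3.19)] is less than $r/32$ at accuracy $r$.

We ask how large $\kappa$ can be. Speeding up a driftless system multiplies $\kappa$ by the same factor, so we fix a bound $N$ on the *speed* $\sup_y|G(y)k(y)|$ of the feedback $k$. Let $D_x=\operatorname{Im}G(x)$. Our constructions use the following hypothesis.

**(H)** *The distribution $D$ has constant rank at least two, and it has a smooth nowhere zero section over $\mathcal X\setminus\mathcal A$.*

This holds if $m\ge2$ and the columns of $G$ are everywhere independent. It also holds if $D=T\mathcal X$ and $n\ge2$, since each component of $\mathcal X\setminus\mathcal A$ is noncompact and therefore carries a nowhere zero vector field.

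We prove that if $\mathcal X$ is compact, no $\kappa>N$ is possible (Theorem 1). If (1) is driftless, GAC and satisfies (H), then every $\kappa<N$ is possible for nearly periodic sampling, and every $\kappa<N/2$ for arbitrary sampling, with $\kappa$ independent of the accuracy (Theorem 2). Thus, *for these systems on compact manifolds, the threshold under periodic sampling is exactly the distance covered in one period at full speed.* It does not depend on the dimension, the metric, or the number of Lie brackets needed to reach the target. Theorem 2 also covers noncompact state spaces, including the nonholonomic integrator on $\mathbb R^3$.

Theorem 1 follows by running the system backwards. The main work is in Theorem 2. We first construct a smooth Lyapunov function that can be decreased everywhere except on a hypersurface, across which it has a maximum. We then use holonomic approximation [4] to make this hypersurface almost orthogonal to an input direction wherever decrease fails. Near those points we use a relay with two slightly unequal speeds, which noise of less than one step cannot keep switching for long.

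Section 2 gives the definitions and Section 3 constructs the Lyapunov function. Theorems 1 and 2 are proved in Section 4. Section 5 examines the roles of the rank condition and of periodic sampling through examples. Section 6 treats drift and large actuator errors.

## 2. Sampling and Observation Noise

We write $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, and we set $\mathcal Y=\mathcal X\setminus\mathcal A$. For a vector field $g$, the first two derivatives of a function $F$ along $g$ are $gF$ and $g^2F$.

**Definition 2.1.** The system (1) is *GAC to $\mathcal A$* if there is $\beta\in\mathcal{KL}$ such that each $\xi\in\mathcal X$ admits a measurable, locally essentially bounded control whose trajectory satisfies $|x(t)|_{\mathcal A}\le\beta(|\xi|_{\mathcal A},t)$ for all $t\ge0$.

A *feedback* is a locally bounded map $k:\mathcal X\to\mathbb R^m$. A *partition* $\pi$ is a divergent sequence $0=t_0<t_1<\cdots$. We put $\tau_i=t_{i+1}-t_i$, $\overline{\mathbf d}=\sup_i\tau_i$ and $\underline{\mathbf d}=\inf_i\tau_i$.

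**Definition 2.2.** Let $\kappa\ge0$ and $1\le\rho\le\infty$. A *$(\kappa,\rho)$-solution* for $k$, with actuator error $\mathbf u$, is a maximal continuous solution of
$$\dot x=h(x)+G(x)[k(y_i)+\mathbf u(t)],\qquad t_i\le t<t_{i+1},$$
whose partition, samples $x_i=x(t_i)$ and observations $y_i$ satisfy
$$\operatorname{dist}(x_i,y_i)\le\kappa\,\underline{\mathbf d},\qquad \overline{\mathbf d}\le\rho\,\underline{\mathbf d}.$$
The second condition is omitted if $\rho=\infty$.

Thus $\rho=1$ means periodic sampling, while $\rho=\infty$ gives the noise condition of [7].

**Definition 2.3.** A feedback *tolerates $(\kappa,\rho)$* if there is a function $\Gamma$, with $\Gamma(R)\to0$ as $R\to0$, for which the following holds. For all $0<r<R$ there are $\delta,T,\Delta>0$ such that each $(\kappa,\rho)$-solution with
$$\overline{\mathbf d}<\delta,\qquad |x(0)|_{\mathcal A}\le R,\qquad \|\mathbf u\|_\infty\le\Delta \tag{2}$$
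is defined on $[0,\infty)$ and satisfies
$$|x(t)|_{\mathcal A}\le\Gamma(R)\ \text{ for }t\ge0,\qquad |x(t)|_{\mathcal A}\le r\ \text{ for }t\ge T. \tag{3}$$
We let $\kappa^*_\rho(N)$ be the supremum of those $\kappa$ for which some feedback of speed at most $N$ tolerates $(\kappa,\rho)$.

Here $\kappa$ is fixed before $r$ and $R$. A feedback that tolerates $(\kappa,\infty)$ is in particular s-stabilizing in the sense of [3, 7]. None of our negative results uses actuator errors.

## 3. Lyapunov Functions on Manifolds

Throughout this section, (1) is GAC to $\mathcal A$ and satisfies (H). Drift is allowed. We fix a smooth section $g$ of $D$ over $\mathcal Y$ with $|g|=1$. We also fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

A *size function* is a continuous proper function $\mathcal X\to[0,\infty)$ that vanishes exactly on $\mathcal A$. A covector $p$ at $x$ is *descending* if $p(h(x)+G(x)u)<0$ for some $u$. Equivalently, $p|_{D_x}\ne0$ or $p(h(x))<0$. The descending covectors form an open subset of $T^*\mathcal X$.

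The first lemma is a version of the tube construction of Ancona and Bressan [1]; see also [5].

**Lemma 3.1.** There are nonpositive functions $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathcal Y)$, with supports locally finite in $\mathcal Y$, such that:

1. $\Phi=\min_i\phi_i$ is negative on $\mathcal Y$, and $-1/\Phi$ extends by zero to a size function;
2. $d\phi_i(x)$ is descending whenever $\phi_i(x)=\Phi(x)$.

*Proof.* For $j\in\mathbb Z$, set
$$Q_j=\{2^{-j-1}\le|x|_{\mathcal A}\le2^{-j}\},\qquad E_j=\{2^{-j-3}<|x|_{\mathcal A}<2\beta(2^{-j},0)\}.$$
The sets $Q_j$ are compact, and the sets $E_j$ are locally finite in $\mathcal Y$.

Let $\xi\in Q_j$. Approximating a GAC control in $L^1$ on a finite interval, we obtain a trajectory in $E_j$, with piecewise constant control, from $\xi$ to a point where $|x|_{\mathcal A}=2^{-j-2}$. Discard its stationary pieces and subdivide the rest into arcs from $\xi_{l-1}$ to $\xi_l$, $1\le l\le q$. We may assume that each arc is a segment $[0,\tau]\times\{0\}$ in flow box coordinates $(t,z)$ for some field $h+Gu$, with the box contained in $E_j$.

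Choose $2^j=c_0<\cdots<c_q=2^{j+1}$. To the $l$th arc assign a function $\phi=-\alpha(t)\gamma(z)$, compactly supported in its box, where
$$0\le\gamma\le\gamma(0)=1,\qquad 0\le\alpha<c_l,\qquad \alpha(0)>c_{l-1},$$
and where $\alpha'(t)>0$ whenever $t\le\tau$ and $\alpha(t)>0$. The part of the support where $t\ge\tau$ can be placed in any given neighborhood of $\xi_l$. We make these choices in the order $l=q,\ldots,1$. For $l=q$, use the neighborhood $\{0<|x|_{\mathcal A}<2^{-j-1}\}$. For $l<q$, use a neighborhood on which the function of the next arc is less than $-c_l$.

The function of the first arc is less than $-2^j$ near $\xi$. For each $j$, keep finitely many points $\xi$ for which these neighborhoods cover $Q_j$, and list all of their functions. Then $\Phi<-2^j$ on $Q_j$, and $\Phi>-2^j$ wherever $|x|_{\mathcal A}\ge2\beta(2^{-j},0)$. This gives 1.

On the part of the support of $\phi$ where $t\ge\tau$, we have $\Phi<-c_l<\phi$. Hence $\phi=\Phi$ implies $t<\tau$ and $\phi<0$, and then $\partial_t\phi<0$. This gives 2. ∎

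**Lemma 3.2.** There is a size function $W$, smooth on $\mathcal Y$, such that at each point of $\mathcal Y$ either $dW$ is descending or $g^2W<0$.

*Proof.* Call a function *good* at a point if it satisfies this alternative there. This is an open condition on its 2-jet.

Consider lists $(F;\phi_i,\phi_{i+1},\ldots)$ with negative pointwise minimum, where $F\le0$ is smooth on $\mathcal Y$. A member is *active* where it attains the minimum. The list is *valid* if $F$ is good wherever it is active, and each other member has descending differential wherever it is active. By Lemma 3.1, the list $(0;\phi_1,\phi_2,\ldots)$ is valid.

Under uniformly small changes on a fixed compact set, each active set stays within any prescribed neighborhood of the old one. Validity therefore persists under such changes if they are $C^2$-small for $F$ and $C^1$-small for $\phi_i$.

Write $\phi=\phi_i$. We will replace $F$ and $\phi$ by a single function so that the list remains valid. The new function will equal $F$ outside $\operatorname{supp}\phi$ and will be uniformly as close to $\min(F,\phi)$ as we wish.

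The set where both $F$ and $\phi$ are active is compact. Choose a compact neighborhood $K\subset\{F<0,\ \phi<0\}$ of this set on which $F$ is good. Choose also a cutoff $\chi$, compactly supported in $\{F<0,\ \phi<0\}$ and equal to $1$ near $K$. The perturbations in Steps 1 and 2 are multiples of $\chi$. We take them small enough to preserve signs, validity, and the stated properties of $K$. If $K$ is empty, these two steps are omitted.

*Step 1.* By cutting off powers of flow box coordinates for $g$, we find finitely many smooth functions $f_\nu$ such that the vectors $(gf_\nu,\ldots,g^{n+1}f_\nu)$ span $\mathbb R^{n+1}$ at each point near $K$. Add to $F$ a small generic combination of the functions $\chi f_\nu$. By parametric transversality, the map $(gF,\ldots,g^{n+1}F)$ becomes transverse to $0$ near $K$. Since $\dim\mathcal X=n$, it has no zero on $K$. Thus the compact sets
$$Z_j=\{x\in K:\ gF=\cdots=g^jF=0\}$$
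satisfy $Z_{n+1}=\emptyset$.

*Step 2.* For any $C\ge0$, an arbitrarily $C^1$-small change of $\phi$ achieves $g^2\phi<-C$ on $Z_1$. To see this, suppose inductively that the inequality holds on $Z_{j+1}$. Put $\zeta=g^jF$ and subtract
$$\Lambda\,\chi\,\zeta^2\chi_0(\zeta/\eta)$$
from $\phi$. On $Z_j$, this lowers $g^2\phi$ by $2\Lambda(g\zeta)^2$. The function $g\zeta$ has no zero on the compact set $Z_j\cap\{g^2\phi\ge-C\}$. Hence a large $\Lambda$, independent of $\eta$, gives the inequality on $Z_j$. The $C^1$ norm of the change tends to zero with $\eta$, which completes the induction.

We choose $C$ as follows. Before making these changes, let $C_1=1+\max_K|d\phi|$. On the compact set $K\cap\{g^2F\ge0\}$, the covector $dF$ is descending. So there is $p_0\in(0,1)$ such that $(1-p)dF+p\omega$ is descending there whenever $0\le p\le p_0$ and $|\omega|\le C_1$. Take $C=\max_K|g^2F|/p_0$, and keep $|d\phi|\le C_1$ on $K$. Then
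$$(1-p)F+p\phi\ \text{ is good on }Z_1\text{ for every constant }p\in[0,1]. \tag{4}$$
Indeed, its second derivative along $g$ is negative if $g^2F<0$ or $p\ge p_0$. In the remaining case its differential is descending.

*Step 3.* Take a smooth $\Psi$ with $\Psi=0$ on $(-\infty,0]$, $\Psi''>0$ on $(0,1)$, and $\Psi'=1$ on $[1,\infty)$. Set
$$F_\eta=F-\eta\,\Psi\big((F-\phi)/\eta\big).$$
Then $F_\eta\le0$, $F_\eta=F$ outside $\operatorname{supp}\phi$, and $|F_\eta-\min(F,\phi)|\le\eta$. With $p=\Psi'((F-\phi)/\eta)$, we have
$$dF_\eta=(1-p)\,dF+p\,d\phi,\qquad g^2F_\eta=(1-p)\,g^2F+p\,g^2\phi-\eta^{-1}\Psi''\cdot(gF-g\phi)^2. \tag{5}$$

We claim that $(F_\eta;\phi_{i+1},\ldots)$ is valid for small $\eta$. Only the condition on $F_\eta$ in $\operatorname{supp}\phi$ needs proof. If it fails, there is a sequence $\eta\to0$ and there are points $x_\eta\to x$ at which $F_\eta$ is active and not good. We may assume that the corresponding weights converge to some $p\in[0,1]$. By (5), $(1-p)F+p\phi$ is not good at $x$.

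In the old list, $F$ is active at $x$ if $p<1$, and $\phi$ is active at $x$ if $p>0$. Validity therefore rules out $p=0$ and $p=1$. So $x\in K$, and the values of $\Psi''$ in (5) stay bounded away from zero. Since $g^2F_\eta(x_\eta)\ge0$, it follows that $gF(x)=g\phi(x)$. A covector that is not descending annihilates $g$, so this common value is zero. Hence $x\in Z_1$, contradicting (4).

Now perform this replacement for $i=1,2,\ldots$, changing the minimum of the list by at most $2^{-i-1}|\Phi|$ at stage $i$. By local finiteness, the first members of the lists are eventually equal, on each compact subset of $\mathcal Y$, to a smooth function $F_\infty$. This function is eventually active on each such set, so it is good everywhere. Also $|F_\infty-\Phi|\le|\Phi|/2$. The function $W=-1/F_\infty$ has the required properties. ∎

We next use the Holonomic Approximation Theorem of Eliashberg and Mishachev [4, Theorem 1.2.1], in the case of 1-jets of real functions:

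> Let $S$ be a Riemannian manifold, $Z$ a subcomplex of positive codimension in a smooth triangulation of $S$, $\omega$ a smooth 1-form, and $e$ a positive continuous function on $S$. There are a diffeomorphism $\Theta$ of $S$ with $\operatorname{dist}(\Theta(z),z)<e(z)$, and a smooth function $\sigma_0$ on a neighborhood of $\Theta(Z)$, such that $|\sigma_0|<e$ and $|d\sigma_0-\omega|<e$ on that neighborhood.

The tolerance is a function because $Z$ may be noncompact. The proof in [4] treats the simplices separately, so each may have its own tolerance.

**Lemma 3.3.** For each $\varepsilon>0$, there are a size function $V$ that is smooth on $\mathcal Y$, a smooth function $s$ on $\mathcal Y$, and an open set $\Omega\subseteq\mathcal Y$, such that:

1. $dV$ is descending on $\mathcal Y\setminus\Omega$;
2. on $\Omega$, we have $gs=1$, $\ |ds|\le1+\varepsilon$, and $\operatorname{sign}(gV)=-\operatorname{sign}(s)$.

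*Proof.* Let $W$ be as in Lemma 3.2, and let $\Sigma$ be the set where $dW$ is not descending. We may assume $\Sigma\neq\emptyset$. This set is closed in $\mathcal Y$ and lies in
$$S=\{gW=0,\ g^2W<0\},$$
which is an embedded hypersurface transverse to $g$. The flow of $g$ identifies a neighborhood $\mathcal T$ of $S$ with $\{(t,z):z\in S,\ |t|<3\lambda(z)\}$, for some smooth $\lambda>0$. We choose $\lambda(z)\le\frac14\min(1,|z|_{\mathcal A})$, and so small that $\partial_t^2W<0$ on $\mathcal T$. Functions and forms on $S$ are pulled back to $\mathcal T$ by $(t,z)\mapsto z$. Let $W_0=W|_S$.

Choose a smooth $\chi:S\to[0,1]$ that equals $1$ on an open neighborhood $S_1$ of $\Sigma$ and whose support is closed in $\mathcal Y$. The bound on $\lambda$ makes $\{z\in\operatorname{supp}\chi,\ |t|\le2\lambda(z)\}$ closed in $\mathcal Y$ as well. So for any smooth $\sigma,\psi$ on $S$ supported in $\operatorname{supp}\chi$, with $|\sigma|<\lambda$, the formula
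$$V(t,z)=W\big(t-\chi_0(t/\lambda)\,\sigma(z),\,z\big)+\chi_0(t/\lambda)\,\psi(z)$$
extends by $W$ to a smooth function on $\mathcal Y$. Put $s=t-\sigma(z)$ on $\mathcal T$, so that $gs=1$.

Below, *small* means bounded in absolute value by a sufficiently small positive continuous function on $S$. It places no restriction on derivatives.

If $\sigma$ and $\psi$ are small, then $W/2\le V\le2W$, and $\partial_tV$ has the sign of $-s$ throughout $\mathcal T$. For $|t|\le\lambda$, the latter follows from strict concavity. For $|t|\ge\lambda$, it follows because $\partial_tW\neq0$ there and $V=W$ for $|t|\ge2\lambda$. Consequently $dV$ can fail to be descending only on $\{s=0\}$. On that set,
$$dV=d(W_0+\psi). \tag{6}$$

Let $\omega$ be the 1-form on $S$ for which $dt-\omega=\langle g,\cdot\rangle$ at $t=0$. This covector has norm one. Therefore
$$|ds|<1+\varepsilon\ \text{ at }(\sigma(z),z),\ \text{ whenever }\sigma\text{ and }d\sigma-\omega\text{ are small at }z. \tag{7}$$
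We will choose $\sigma$ and $\psi$ so that (7) applies wherever (6) is not descending.

Each $z_0\in S$ has a neighborhood $U$, a number $\eta_U>0$, and a small smooth function $\gamma_U$ on $U$, such that
$$d(W_0+\gamma_U)\ \text{ is descending at }(t,z)\ \text{ for all }z\in U,\ |t|<\eta_U. \tag{8}$$
If $z_0\notin\Sigma$, take $\gamma_U=0$. If $z_0\in\Sigma$, then $D_{z_0}\cap T_{z_0}S\ne0$, because $D$ has rank at least two. In this case take $\gamma_U$ vanishing at $z_0$, with differential nonzero on that subspace, and shrink $U$, also arranging $U\subseteq S_1$. Pass to a locally finite refinement of this cover, keeping the associated data. Requiring $|\sigma|<\eta_U$ on every $U$ is then a smallness condition.

Triangulate $S$ so that each closed simplex lies in a member of the cover. Apply holonomic approximation to the codimension one skeleton and to $\omega$, and replace the triangulation by its image under $\Theta$. For a small enough tolerance, each simplex still lies in a member of the cover. After a cutoff, we have a small smooth function $\sigma_0$ on all of $S$, with $d\sigma_0-\omega$ small on an open neighborhood $\mathcal O$ of the skeleton. Set $\sigma=\chi\sigma_0$.

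For each closed top-dimensional simplex $Q$, choose a member $U\supseteq Q$ of the cover. The set $Q\setminus\mathcal O$ is a compact subset of the interior of $Q$. Let $\chi_Q$ be a cutoff with values in $[0,1]$, supported in that interior and equal to $1$ near $Q\setminus\mathcal O$. Define $\psi=\chi_Q\gamma_U$ on $Q$. Then $\psi$ is smooth, small, and supported in $\operatorname{supp}\chi$.

Suppose $dV$ is not descending at $(\sigma(z),z)$, where $z\in Q$. By (6) and (8), $d\psi(z)\ne d\gamma_U(z)$. This forces $z\in\mathcal O$. It also forces $\gamma_U\not\equiv0$, so $z\in S_1$. Thus $d\sigma=d\sigma_0$ at $z$, and (7) applies.

The set where $dV$ is not descending is therefore a closed subset of $\mathcal Y$ contained in the open set $\{x\in\mathcal T:|ds|<1+\varepsilon\}$. Extend $s$ to $\mathcal Y$ by multiplying it by a cutoff that is supported in this open set and equals $1$ on an open neighborhood $\Omega$ of the closed set. ∎

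## 4. The Noise Threshold on Manifolds

We now prove our two main results.

**Theorem 1.** *Let $\mathcal X$ be compact, let $k$ be a feedback for (1) of speed at most $N$, and let $\kappa>N$. For all sufficiently small $\delta>0$, all $p\in\mathcal X$ and all integers $j\ge1$, there is a $(\kappa,1)$-solution with period $\delta$ and no actuator error such that $x(j\delta)=p$. In particular, $k$ does not tolerate $(\kappa,1)$.*

**Theorem 2.** *Assume that $h=0$, that (1) is GAC to $\mathcal A$, and that (H) holds. For all $0<\kappa<N$, there are $\rho>1$ and a feedback of speed at most $N$ that tolerates both $(\kappa,\rho)$ and $(\kappa/2,\infty)$. If in addition $\mathcal X$ is compact, then*
$$\kappa_1^*(N)=N,\qquad N/2\le\kappa_\infty^*(N)\le N .$$

*Proof of Theorem 1.* Let $\varphi^u_t$ be the flow of $h+Gu$. Given $z\in\mathcal X$, put
$$y=\varphi^0_{-\delta}(z),\qquad u=k(y),\qquad x=\varphi^u_{-\delta}(z).$$
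The curve $t\mapsto\varphi^u_{-t}\varphi^0_t(y)$, $0\le t\le\delta$, joins $y$ to $x$ and has initial velocity $-G(y)u$. Since $\mathcal X$ is compact and $k$ is bounded,
$$\operatorname{dist}(x,y)\le N\delta+O(\delta^2)\le\kappa\delta$$
for small $\delta$, uniformly in $z$. Hence $y$ is an allowed observation of $x$, and it sends $x$ to $z$ in one period. So every state has a predecessor. Apply this $j$ times, starting from $p$. Taking $p\notin\mathcal A$ and $j$ large contradicts (3). ∎

Theorem 2 rests on the following fact about a relay with unequal steps.

**Lemma 4.1.** Let $0<\varepsilon\le1/10$ and $L=\lceil2/\varepsilon\rceil+12$. Call a step $z\to z'$ between real numbers

- *up* if $z\ge-(1-5\varepsilon)$ and $z'-z\ge1-\varepsilon$;
- *down* if $z\le1-5\varepsilon$ and $1-4\varepsilon\le z-z'\le1-2\varepsilon$.

No such step decreases $\max(|z|,2)$. Any $L$ consecutive such steps increase it by at least $1$.

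*Proof.* A step starting at $|z|\ge1$ increases $|z|$ by at least $0.6$. This proves the first assertion, and also the second when the initial point has $|z|\ge2$. It remains to show that $L$ steps always end at $|z|\ge3$.

Two consecutive up steps end at $z\ge1+3\varepsilon$, and two consecutive down steps end at $z\le-1+3\varepsilon$. In either case, all later steps have the same type. Seven or more steps of the same type end at $|z|\ge3$.

While the types alternate, each down step that follows an up step starts in $[0,1]$. Successive such starting points increase by at least $\varepsilon$. So alternation lasts for at most $2/\varepsilon+4$ steps, and the claim follows. ∎

We also record the usual passage from a decay estimate to stability.

**Lemma 4.2.** Fix a feedback, $\kappa$, $\rho$ and $\Delta$. Let $V$ be a size function, $0<2a\le b$, and $K=\{a\le V\le2b\}$. Suppose there is $c_*>0$ such that all $(\kappa,\rho)$-solutions with $\|\mathbf u\|_\infty\le\Delta$ and sufficiently small $\overline{\mathbf d}$ satisfy
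$$V(x_j)\le V(x_i)+a/2-c_*(t_j-t_i)\qquad\text{whenever }x_i,\ldots,x_{j-1}\in K. \tag{9}$$
Then, for small $\overline{\mathbf d}$, those starting in $\{V\le b\}$ are defined for all time, remain in $\{V\le2b\}$, and lie in $\{V\le2a\}$ for $t\ge2b/c_*$.

*Proof.* For small $\overline{\mathbf d}$, every step starting in $\{V\le2b\}$ is defined, and $V$ varies by less than $a/4$ along it. By induction using (9), all samples satisfy $V\le b+a/2$, and each maximal run of samples in $K$ begins either at time zero or with $V<5a/4$. By (9), a run beginning at time zero ends before time $2b/c_*$. From then on, $V\le5a/4+a/2+a/4=2a$. ∎

To obtain (3) from this lemma, take
$$b=\max\{V(x):|x|_{\mathcal A}\le R\},\qquad \Gamma(R)=\max\{|x|_{\mathcal A}:V(x)\le2b\},$$
and take $a\le b/2$ so small that $V\le2a$ implies $|x|_{\mathcal A}\le r$.

*Proof of Theorem 2.* We keep $h$ in the estimates until the last paragraph, for use in Section 6.

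**The feedback.** Put $\theta=\kappa/N$. Choose $\varepsilon\in(0,1/10]$ with
$$(1+\varepsilon)\theta<1-5\varepsilon, \tag{10}$$
and let $\rho=1+\varepsilon/2$. Take $V,s,\Omega$ from Lemma 3.3 and $L$ from Lemma 4.1. Let $\nabla_DV$ be the orthogonal projection of $\nabla V$ onto $D$, and let $P=|\nabla_DV|$. For a constant $M\in(0,N]$, define
$$v(y)=\begin{cases}Ng(y),&y\in\Omega,\ s(y)\ge0,\\ -(1-3\varepsilon)Ng(y),&y\in\Omega,\ s(y)<0,\\ -M\,\nabla_DV(y)/P(y),&y\in\mathcal Y\setminus\Omega,\ P(y)>0,\\ 0,&\text{otherwise.}\end{cases} \tag{11}$$
Let $k(y)$ be the solution of $G(y)k(y)=v(y)$ of least norm. It is locally bounded because $G$ has constant rank, and its speed is at most $N$. We call step $i$ a *relay step* if $y_i\in\Omega$, and a *descent step* otherwise.

**Conditions on the constants.** Fix $a,b,K$ as in Lemma 4.2, and a compact neighborhood $K'\subset\mathcal Y$ of $K$. For an actuator bound $\Delta$, set
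$$H=hV+\Delta\|G\|P,\qquad B=\max_{K'}(|h|+\Delta\|G\|),\qquad C_s=\max_{K'}(|s|+|ds|),$$
and $H^+=\max(H,0)$. We show that (9) holds if there are $c,\mu>0$ such that
$$H+2LH^+-MP\le-3c\quad\text{on }K'\setminus\Omega, \tag{12}$$
$$\mu C_s(B+M)\le c,\qquad \mu C_s\le a/8, \tag{13}$$
$$B\le\varepsilon N/4,\qquad 2L\max_{K'}H^+\le\mu\varepsilon N/2. \tag{14}$$
We use the function
$$E=\begin{cases}V-\mu|s|&\text{for }(\kappa/2,\infty)\text{-solutions},\\ V-\mu\max(|s|,2N\underline{\mathbf d})&\text{for }(\kappa,\rho)\text{-solutions}.\end{cases}$$

**One step.** From now on, $\overline{\mathbf d}$ is small and all steps start in $K$. Implied constants do not depend on the partition or the solution. During step $i$, the state stays within $O(\tau_i)$ of $y_i\in K'$. For $F=V$ or $F=s$, this gives
$$F(x_{i+1})-F(x_i)=\tau_i\,dF(y_i)\big[h(y_i)+v(y_i)+G(y_i)\bar{\mathbf u}_i\big]+O(\tau_i^2),$$
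where $\bar{\mathbf u}_i$ is the mean of $\mathbf u$ over the step. For a descent step, (12) and (13) yield
$$E(x_{i+1})-E(x_i)\le-\tau_i\big(2c+2LH^+(y_i)\big)+O(\tau_i^2). \tag{15}$$
For a relay step, Lemma 3.3 gives $dV(v)\le0$ at $y_i$, so
$$V(x_{i+1})-V(x_i)\le\tau_iH^+(y_i)+O(\tau_i^2). \tag{16}$$
For a relay step, let $\nu_i$ be $1$ if $s(y_i)\ge0$, and $-(1-3\varepsilon)$ otherwise. Lemma 3.3 and (14) give
$$|s(x_{i+1})-s(x_i)-\nu_iN\tau_i|\le\varepsilon N\tau_i/3, \tag{17}$$
$$|s(x_i)-s(y_i)|\le(1+\varepsilon)\operatorname{dist}(x_i,y_i)+O(\tau_i^2). \tag{18}$$

**Arbitrary partitions.** Consider a relay step of a $(\kappa/2,\infty)$-solution, and write $\tilde s=\operatorname{sign}(\nu_i)\,s$. By (10) and (18), $\tilde s(x_i)\ge-\frac12(1-5\varepsilon)N\tau_i$. Together with (17), this gives
$$|s(x_{i+1})|\ge\tilde s(x_i)+(1-4\varepsilon)N\tau_i\ge|s(x_i)|+\varepsilon N\tau_i .$$
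By (14) and (16), the increment of $E$ is at most $-\mu\varepsilon N\tau_i/2+O(\tau_i^2)$. In view of (15), $E$ decreases at a fixed positive rate on steps of both kinds.

**Nearly periodic partitions.** For a $(\kappa,\rho)$-solution, put $z_i=s(x_i)/(N\underline{\mathbf d})$. We have $1\le\tau_i/\underline{\mathbf d}\le1+\varepsilon/2$. By (10), (17) and (18), each relay step is an up step or a down step in the sense of Lemma 4.1. In particular, (16) also holds with $E$ in place of $V$.

Consider a block of $L$ consecutive steps. If all are relay steps, then Lemma 4.1, (14) and (16) bound the increment of $E$ over the block by
$$2L\,\underline{\mathbf d}\,\max_{K'}H^+-\mu N\underline{\mathbf d}+O(\underline{\mathbf d}^2)\le-\mu N\underline{\mathbf d}/2+O(\underline{\mathbf d}^2).$$
Otherwise the block contains a descent step, say step $l$. All observations in the block are within $O(\underline{\mathbf d})$ of $y_l$, and $H^+$ is locally Lipschitz. So the relay steps together add at most $2L\,\underline{\mathbf d}\,H^+(y_l)+O(\underline{\mathbf d}^2)$ to $E$. By (15), the increment over the block is at most $-2c\,\underline{\mathbf d}+O(\underline{\mathbf d}^2)$.

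Thus $E$ decreases at a fixed positive rate over complete blocks, and an incomplete block changes it by $O(\underline{\mathbf d})$. For both classes of solutions, (13) gives $0\le V-E\le a/8+O(\overline{\mathbf d})$ on $K'$. This proves (9) under conditions (12)–(14).

**Choice of the constants.** Now let $h=0$ and $M=N$, so that $k$ does not depend on $r$ or $R$. By Lemma 3.3, $P>0$ on the compact set $K'\setminus\Omega$. Choose $c>0$ with $NP\ge4c$ there. Then choose $\mu>0$ with $2N\mu C_s\le c$ and $\mu C_s\le a/8$. Since $B$ and $H$ are $O(\Delta)$, conditions (12)–(14) hold for small $\Delta>0$. Lemma 4.2 gives both tolerance assertions, and Theorem 1 gives the upper bounds when $\mathcal X$ is compact. ∎

## 5. Illustration

Driftless systems whose input fields are bracket generating are GAC to any point, by Chow's theorem. So Theorem 2 gives $\kappa_1^*(N)=N$ for a rigid body on $SO(3)$ with two independent body angular velocities as inputs. It gives the same value with three inputs. Losing one actuator therefore does not change the threshold.

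The next example shows that rank one is different. The system has a nowhere zero input field, so only the rank condition in (H) fails.

**Proposition 5.1.** On the flat torus $\mathbb R^2/\mathbb Z^2$, consider
$$\dot x=(\cos\alpha,\sin\alpha)\,u,\qquad 0<\alpha\le\pi/2,$$
which is GAC to the circle $\mathcal A=(\mathbb R/\mathbb Z)\times\{0\}$. If a feedback of speed at most $N$ tolerates both $(0,\infty)$ and $(\kappa,1)$, then $\kappa\le N\sin\alpha$.

*Proof.* Lift to the plane and call the second coordinate the height. Label each line of motion by the point $\ell\in\mathbb R$ where it has height zero. Choose $r<1/8$ with $\Gamma(2r)<1/2$. We first consider noise-free solutions with sufficiently fine partitions, starting at heights in $I=[r,1-r]$.

Since partitions are arbitrary, such a solution can be stopped at any point it passes through and restarted there. It cannot return to its initial point $p$, because repeating that segment would give a periodic solution away from the target. So $k(p)\neq0$, and the solution stays on the side of $p$ indicated by the sign of $k(p)$. Since it must approach $\mathcal A$, it passes through every point on that side with height in $I$.

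It follows that we cannot have $k(p)>0>k(q)$ with $p$ below $q$ on the same line, since this would again give a periodic solution. Also, $\Gamma(2r)<1/2$ forces $k<0$ at height $2r$ and $k>0$ at height $1-2r$. Hence each line has a switching height $\eta(\ell)\in[2r,1-2r]$. Within $I$, the feedback is negative below this height and positive above it.

Now suppose $\kappa>N\sin\alpha$. Take a small period $\delta$ with $e=\kappa\delta<r/2$. On line $\ell$, at every height in
$$J=\big(\eta(\ell-e\cot\alpha)-e,\ \ \eta(\ell+e\cot\alpha)+e\big),$$
the observation error $(0,e)$ gives a positive control and the error $(0,-e)$ gives a negative one. Since $\eta$ is bounded,
$$\sup_\ell\,[\eta(\ell+e\cot\alpha)-\eta(\ell-e\cot\alpha)]\ge0 .$$
So for some $\ell$, the length of $J$ exceeds $2N\delta\sin\alpha$. Each step changes the height by at most $N\delta\sin\alpha$. By always steering toward the midpoint of $J$, the noise keeps the height in $J$ forever. This contradicts (3). ∎

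For arbitrary partitions, the threshold is not the same for all fully actuated systems. Consider $\dot x=u$ on a circle, with $\mathcal A$ a point. The preceding proof gives a switching point $p$. If $\kappa>N/2$, two fixed observations close to $p$, one on each side, are allowed throughout the arc of length $N\delta$ centered at $p$. Crossing this arc with either control takes time at least $\delta$, which can be divided into steps of length between $\delta$ and $2\delta$. The state can thus be sent back and forth forever, so $\kappa^*_\infty(N)\le N/2$. On spheres of large dimension, by contrast, the threshold is close to $N$.

**Proposition 5.2.** Let $\mathcal X$ be the unit sphere $S^n$ with $n\ge2$, let $h=0$ and $D=TS^n$, and let $\mathcal A=\{p\}$. For each integer $1\le q\le n$,
$$\kappa^*_\infty(N)\ge N\,\frac{1-q/(n+1)}{\sqrt{1+1/q}} .$$
In particular, $\kappa^*_\infty(N)/N\to1$ as $n\to\infty$.

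*Proof.* Let $V(x)=1-x\cdot p$, whose only critical point in $\mathcal Y$ is $-p$. Use normal coordinates at $-p$, with values in the hyperplane $\{\sum_jx^j=0\}\subset\mathbb R^{n+1}$. Let $\Omega$ be a small open ball about $-p$. In these coordinates, the vectors
$$v_j=e_j-\tfrac1{n+1}(1,\ldots,1)$$
have Riemannian length less than one. At $y\in\Omega$, use the velocity $Nv_j$, where $y^j$ is a largest coordinate. Elsewhere in $\mathcal Y$, use $-N\nabla V/|\nabla V|$, and at $p$ use zero. On $\Omega$ we have $dV(v_j)\le0$, because $V$ decreases radially and $y\cdot v_j=y^j\ge0$.

Let $\zeta(x)$ be the sum of the $q$ largest coordinates of $x$, attained on an index set $I$. If $y^j$ is a largest coordinate of $y$, then for $t\geq0$,
$$\zeta(x+tv_j)\ge\zeta(x)+t\Big(1-\frac q{n+1}\Big)-|x-y|\sqrt{1+1/q}. \tag{19}$$
For $j\in I$, this follows by summing over $I$. For $j\notin I$, note that $y^j$ is at least the mean of the coordinates of $y$ over $I$. By the Cauchy–Schwarz inequality, $x^j\ge\min_{l\in I}x^l-|x-y|\sqrt{1+1/q}$. Replacing a minimizing index in $I$ by $j$ gives (19).

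Fix $\kappa$ below the stated bound. Take $\Omega$ small enough that Euclidean and Riemannian distances near it have ratio sufficiently close to one. By (19), for small $\Delta$ and $\overline{\mathbf d}$, the function $\zeta$ increases at a fixed positive rate on steps with $y_i\in\Omega$. On these steps, $V$ increases by at most $O(\Delta\tau_i+\tau_i^2)$. On all other steps starting in the set $K$ of Lemma 4.2, $V$ decreases at a fixed positive rate.

Extend $\zeta$ from a neighborhood of $\overline\Omega$ to a Lipschitz function on $S^n$. Choose $\mu>0$ small, and then $\Delta$ and $\overline{\mathbf d}$ small. Then $V-\mu\zeta$ decreases at a fixed positive rate on every step starting in $K$. This gives (9), and Lemma 4.2 applies. For the limit, take $q=\lfloor\sqrt n\rfloor$ and use Theorem 1. ∎

So the constant in Theorem 1 cannot be lowered uniformly in the dimension, even if all partitions are allowed, as in [7].

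## 6. Further Extensions

We now allow drift and actuator errors of any prescribed size. In exchange, the speed must be large, and the feedback may depend on the accuracy and on the set of initial states.

**Theorem 3.** *Assume that (1) is GAC to $\mathcal A$ and satisfies (H), and let $0<\theta<1$. There are $\rho>1$ and a function $\Gamma$, with $\Gamma(R)\to0$ as $R\to0$, for which the following holds. For all $0<r<R$, all $\Delta>0$, and all sufficiently large $N$, there are a feedback of speed at most $N$ and numbers $\delta,T>0$ such that every $(\theta N,\rho)$-solution and every $(\theta N/2,\infty)$-solution satisfying (2) is defined for all time and satisfies (3).*

*Proof.* Use the feedback (11). The objects $\varepsilon,\rho,V,s,\Omega,L$ and $\Gamma$ depend only on $\theta$ and the system. Given $r,R,\Delta$, it suffices to arrange (12)–(14).

At a point of $K'\setminus\Omega$ where $P=0$, Lemma 3.3 gives $H=hV<0$. Hence $P>0$ on the compact subset of $K'\setminus\Omega$ where $H\ge0$. For large $M$, the left side of (12) is therefore negative throughout $K'\setminus\Omega$. Fix such an $M$ and a corresponding $c>0$, and choose $\mu$ to satisfy (13). These choices do not involve $N$, so (14) holds for all sufficiently large $N\ge M$. ∎

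**Remark 6.1.** Let $\mathcal X$ be compact, and assume the hypotheses of Theorem 3. Fix $\Delta$ and an accuracy $r<\max_x|x|_{\mathcal A}$. Consider the feedbacks that achieve this accuracy from all initial states in a uniform time, under noise $\kappa\delta$, for all small periods $\delta$. By Theorems 1 and 3, the infimum of their speeds is at least $\kappa$, and it is $(1+o(1))\kappa$ as $\kappa\to\infty$.

**Remark 6.2.** The proof of Theorem 1 treats one step at a time. It therefore applies to feedbacks that depend on the step number and on $\delta$, provided their values lie in a fixed compact set and their speeds are at most $N$. It also applies to the fully nonlinear systems $\dot x=f(x,u)$ of [7], for feedbacks with values in a compact set. In that case, define the speed as $\sup_y|f(y,k(y))|$ and take $y=z$ in the proof.

**Remark 6.3.** We have not determined $\kappa^*_\infty(N)$ exactly under (H), and our general upper bound requires $\mathcal X$ to be compact. We also do not know whether the nowhere zero section in (H) is necessary, or whether one feedback can serve for all accuracies in Theorem 3.
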